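# When Probabilistic Inference in Reinforcement Learning Is a Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian view of 'RL as inference' rests on the posterior probability that the optimal policy visits a given state-action pair. In general, this probability is reproduced neither by a soft Bellman equation nor by playing each action with its marginal probability of being optimal. We ask for which beliefs these two shortcuts are exact, when the reward uncertainty is fixed and the mean reward is arbitrary. Under a mild controllability condition, both are exact for the same beliefs, namely those that make the optimal actions independent across states. We determine all such beliefs: each regularized Bellman equation has one explicit candidate, and the equation is exact if and only if its candidate is nonnegative. For soft Q-learning the candidate is always a signed density, so soft Q-learning is Thompson sampling with possibly negative probabilities. We then construct genuine beliefs of this kind on every layered Markov decision process (MDP), with arbitrary stochastic dynamics. Finally, we bound how their uncertainty must shrink along an episode. The bound is sharp on a class of stochastic MDPs, and it forces exponential decay on DeepSea.

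## 1 Introduction

A reinforcement learning (RL) agent that is uncertain about its rewards is also uncertain about which behavior is optimal. The 'RL as inference' framework [14] treats optimality as a random variable and computes a policy by one backward pass of a soft Bellman equation. The resulting probabilities need not reflect the agent's beliefs [19].

Tarbouriech, Lattimore and O'Donoghue [22] identified the proper Bayesian object. It is the probability $\mathbb P_{\Gamma^\star}$ of the event $\Gamma^\star(s,a)$ that the optimal policy visits $(s,a)$. The associated policy plays $a$ with the probability that it is optimal *given that $s$ lies on the optimal trajectory*. They show by example that dropping this conditioning can slow exploration exponentially. Since $\mathbb P_{\Gamma^\star}$ is hard to compute, they approximate it by a concave program, VAPOR.

This paper studies the question left between the two frameworks: **under which beliefs can $\mathbb P_{\Gamma^\star}$ be computed exactly by a Bellman equation, and under which can the conditioning be dropped?**

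- We prove that the two classes of beliefs coincide, and that they consist of the beliefs with independent optimal actions (Section 3).
- We give a formula for the only belief that a regularized Bellman equation can represent, and a necessary and sufficient condition for it to do so (Section 4).
- We show that soft Q-learning is exact inference whenever one matrix per step is a contraction. Suitable temperatures ensure this on every MDP, and a single temperature suffices on every stochastic tree (Section 5).
- We prove an inequality that all smooth beliefs in the class must obey, whatever their regularizer. On graphs with noisy moves it matches our construction exactly (Section 6).

## 2 Preliminaries

The MDP has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_L$, with $S$ states in total and $A\ge2$ actions. We write $\mathcal X$ for the set of state-action pairs and $\mathcal X_l$ for those in layer $l$. The dynamics $P(s'\mid x)$ are known and lead from each layer to the next. The occupancy measure of a policy $\pi$ started at $s$ is $\lambda^\pi_s$, and $\lambda^\pi:=\lambda^\pi_{s_1}$. We identify a deterministic policy $f$ with the set of pairs $(s,f(s))$.

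**Beliefs.** The agent believes that the reward function is $r=m+Z$. The law of the noise $Z\in\mathbb R^{\mathcal X}$ is fixed and may have any correlations, while $m$ ranges over $\mathbb R^{\mathcal X}$. We write $\mathbb P_m$ and $\mathbb E_m$ for this belief. The optimal quantities $V^\star,Q^\star,\pi^\star$ are functions of $r$, and hence random.

We require exactness for all $m$ because a Bellman equation is a rule for all rewards. At a single $m$, any occupancy measure can be matched by some belief.

As in [22], $\Gamma^\star(s)$ and $\Gamma^\star(s,a)$ are the events that a rollout of $\pi^\star$ visits $s$ and $(s,a)$. Thus $\mathbb P_{\Gamma^\star}=\mathbb E_m\lambda^{\pi^\star}$, which is the occupancy measure of the policy $\mathbb P_m(\pi^\star(s)=a\mid\Gamma^\star(s))$ [22, Lemma 1]. Without a star, $\Gamma$ denotes Euler's function.

**Regularized Bellman equations.** A *backup* is a convex $C^1$ function $\Phi:\mathbb R^A\to\mathbb R$ whose gradient lies in the simplex and for which $\Phi(q)-\max_aq_a$ is bounded. Every continuous, strictly convex policy regularizer $\Omega$ gives a backup $\Phi(q)=\max_\pi\{\langle\pi,q\rangle-\Omega(\pi)\}$ [8]. A family of backups $\Phi=(\Phi_s)$ defines

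$$
Q_m(x)=m(x)+\sum_{s'}P(s'\mid x)V_m(s'),\quad V_m(s)=\Phi_s(Q_m(s,\cdot)),\quad \pi_m(s,\cdot)=\nabla\Phi_s(Q_m(s,\cdot)). \tag{1}
$$

By the chain rule, $\nabla_mV_m(s)=\lambda_s^{\pi_m}$. Soft Q-learning [9] with temperatures $\tau(s)>0$ uses the *softmax* backups $\Phi_s(q)=\tau(s)\log\sum_ae^{q_a/\tau(s)}$.

**Shaping.** Adding $v(s)-\sum_{s'}P(s'\mid s,a)v(s')$ to the rewards, for any $v\in\mathbb R^S$, changes neither $\pi^\star$ nor $\pi_m$ [17]. Let $\mathcal R$ be the space of rewards modulo these shaping terms. Its dimension is $d=S(A-1)$. Writing $\xi(s):=\sum_a\xi(s,a)$, its dual is

$$
T=\Big\{\xi\in\mathbb R^{\mathcal X}:\ \xi(s)=\sum_xP(s\mid x)\xi(x)\ \text{ for all } s\Big\}.
$$

In particular $\xi(s_1)=0$ on $T$. Differences of occupancy measures belong to $T$. We write $\partial_x$ for the derivative with respect to the reward of the pair $x$.

### 2.1 Previous Representations of Soft Policies

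For $L=1$, independent Gumbel noise produces the softmax. The Williams–Daly–Zachary theorem describes all one-step backups that come from noise, through the signs of their mixed derivatives [15], and some regularizers fail its test [11]. For deterministic trees, Cardell [2] and Galichon [6] represent the nested logit model by independent noise on the edges. These are the closest exact results that we know. Theorems 2 and 4 extend them to MDPs in which trajectories merge and transitions are random.

For general structured problems, perturb-and-MAP methods with local noise yield bounds and approximate samples [1, 10, 20]. The relation between perturbations and exponential weights has also been raised in online learning [13].

Rust [21] derives the soft Bellman equation from Gumbel shocks that are revealed only on arrival at a state; see also [7]. That is a different problem, because $\pi^\star$ responds to the whole reward function at once. Eysenbach and Levine [4] justify maximum-entropy policies as solutions of other control problems.

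## 3 Three Forms of Exactness

**Assumption 1 (Controllability).** No state other than $s_1$ is visited with the same probability by all policies.

**Assumption 2 (Regularity).** $Z$ is integrable with mean zero. For every $m$, optimal actions are almost surely unique, and every deterministic policy equals $\pi^\star$ with positive probability.

Assumption 2 holds for any centered noise with a positive density.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

- *(a) The conditioning has no effect: $\mathbb P_m(\pi^\star(s)=a\mid\Gamma^\star(s))=\mathbb P_m(\pi^\star(s)=a)$ for all $m,s,a$.*
- *(b) There are functions $\Phi_s$ such that $\mathbb E_mV^\star(s)=\Phi_s(\mathbb E_mQ^\star(s,\cdot))$ for all $m,s$.*
- *(c) There is a family of backups such that $\mathbb P_{\Gamma^\star}=\lambda^{\pi_m}$ for all $m$.*
- *(d) For all $m$, the optimal actions $\pi^\star(s)$ are mutually independent.*

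The need to condition and the failure of soft Bellman equations are therefore the same phenomenon. Condition (d) looks much stronger than the others, since it also concerns states that never lie on a common trajectory. It does need controllability: in a sequence of bandits with correlated rewards, (a)–(c) hold and (d) can fail.

### 3.1 Instructive Example

Consider a chain in which the agent at $s_l$ either ends the episode with reward $X_l$ or moves on, and the last state pays $X_L$. In the example of [22], only $X_L$ is uncertain. All optimal actions then coincide, and sampling their marginals reaches the end with probability $2^{1-L}$.

Now let $X_l=m_l+Z_l$ with independent centered standard Gumbel noise. Stopping at $s_l$ is optimal when $X_l$ exceeds all later rewards. These record events are classically known to be independent [16]. Moreover, $\mathbb E_mV^\star(s_l)=\log\sum_{k\ge l}e^{m_k}$ solves the soft Bellman equation. With equal means, sampling the marginals reaches the end with probability $1/L$, just as Thompson sampling does.

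## 4 The Belief Behind a Bellman Equation

**Definition 1.** A noise $Z$ *realizes* the backups $\Phi$ if, for every $m$, the optimal actions are almost surely unique, mutually independent, and distributed as $\pi_m(s,\cdot)$.

For a deterministic policy $f$, define on $\mathcal R$

$$
G_f(m):=\prod_s\pi_m(s,f(s)),\qquad g_\Phi:=(-1)^d\Big(\prod_{x\notin f}\partial_x\Big)G_f, \tag{2}
$$

where derivatives are taken in the sense of distributions.

**Theorem 2.** *For every MDP and every family of backups:*

1. *$g_\Phi$ does not depend on $f$.*
2. *$\Phi$ is realizable if and only if $g_\Phi\ge0$. In that case, $Z$ realizes $\Phi$ if and only if $-Z$ has law $g_\Phi$ modulo shaping.*
3. *Under Assumption 1, $Z$ realizes $\Phi$ as soon as $\mathbb P_m(\pi^\star(s_1)=a)=\pi_m(s_1,a)$ for one action $a$ and all $m$.*

So every belief in Theorem 1 is given by (2). The probability of a single first action, as a function of $m$, already determines it up to shaping.

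For soft Q-learning, the candidate is an ordinary function even when it is not a belief.

**Theorem 3.** *For softmax backups with any temperatures, $g_\Phi$ is a smooth, exponentially decaying function of total mass one. For all $m$ and $f$,*

$$
\int_{\mathcal R}\mathbf 1\{f\text{ is optimal at every state for }m-y\}\,g_\Phi(y)\,dy=\prod_s\pi_m(s,f(s)). \tag{3}
$$

*For $\xi\in T$ near the origin,*

$$
\int_{\mathcal R}e^{\langle\xi,y\rangle}g_\Phi(y)\,dy=M(\xi):=\prod_s\frac{\prod_a\Gamma(1+\tau(s)\xi(s,a))}{\Gamma(1+\tau(s)\xi(s))}. \tag{4}
$$

The function $\Gamma(1+u)$ is the moment generating function (MGF) of minus a standard Gumbel variable. Formula (4) therefore adds one Gumbel variable per state-action pair and *deconvolves* one per state. The deconvolution can create negative mass. Signed measures have been used before to represent choice from finite menus [3]. Here a single signed density serves every mean reward.

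To illustrate, take $L=A=2$, with two states in the second layer, and let action $i$ reach state $i$ with probability $(1+\theta)/2$. Let the layers have temperatures $\tau_1,\tau_2$, and put $\epsilon=\theta\tau_2/\tau_1$. Beta integrals in (4) show that the candidate belief is $r=m-\tau\log p$, where the policy $p\in[0,1]^3$ has density

$$
1-\epsilon^2+6\epsilon^2\,p(s_1,0)\,p(s_1,1).
$$

This is a probability density exactly when $|\epsilon|\le1$.

## 5 Exact Inference on Every MDP

For $x=(s,a)\in\mathcal X_l$ and $s'\in\mathcal S_{l+1}$, remove the part of the dynamics that is common to the whole layer and set

$$
\widetilde P(s'\mid x):=P(s'\mid x)-\min_{x'\in\mathcal X_l}P(s'\mid x'),\qquad B_l(x,s'):=\sqrt{\widetilde P(s'\mid x)\,\frac{\tau(s')}{\tau(s)}}.
$$

**Theorem 4.** *Suppose that $B_l$ has spectral norm at most one for every $l<L$. Then the softmax backups are realized by a centered noise that is independent across steps. For this noise and all $m$,*

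$$
\mathbb P_{\Gamma^\star}=\lambda^{\pi_m},\qquad \mathbb E_mV^\star=V_m.
$$

*If every column of every $B_l$ has at most one nonzero entry, the noise can be taken independent across all state-action pairs.*

Under these beliefs, exact inference takes one backward and one forward pass. The hypothesis holds in each of the following cases.

- **Any MDP with cooling.** Layer temperatures with $\tau_{l+1}\le\tau_l/|\mathcal X_l|$ make the Frobenius norm of $B_l$ at most one.
- **Stochastic trees.** If each state can be entered from only one pair, the rows of $B_l$ are orthogonal. At a single temperature they have unit length, whatever the transition probabilities.
- **Weak control.** At a single temperature, it suffices that $\sum_{x,s'}\widetilde P(s'\mid x)\le1$ in each layer, whatever the horizon.

## 6 The Price of Exactness

We now show that some cooling is forced, for every regularizer. Call a backup *smooth* if it is $C^3$ with positive partial derivatives. Realized backups are smooth, for instance, when $Z$ has a positive smooth density with integrable derivatives. Define

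$$
\beta(s):=\inf_{q,\ a\ne b}\frac{-\partial_a\partial_b\Phi_s(q)}{\partial_a\Phi_s(q)\,\partial_b\Phi_s(q)},\qquad \delta(s,s'):=\max_aP(s'\mid s,a)-\min_aP(s'\mid s,a).
$$

For the softmax $\beta(s)=1/\tau(s)$, so we call $\beta$ the *inverse temperature* of $\Phi$. The number $\delta(s,s')$ measures how strongly the decision at $s$ affects arrival at $s'$.

**Theorem 5.** *If $Z$ realizes smooth backups, then $\beta\ge0$, and for all $l<L$ and $s'\in\mathcal S_{l+1}$,*

$$
\beta(s')\ge\sum_{s\in\mathcal S_l}\delta(s,s')\,\beta(s). \tag{5}
$$

*If moreover $L\ge2$ and Assumption 1 holds, then $\mathbb P(\|Z\|_\infty\ge t)\ge ce^{-Ct}$ for some $c,C>0$ and all $t\ge0$. In particular, $Z$ is not sub-Gaussian.*

Theorems 4 and 5 meet on the following class. In a *slippery graph*, each action has a target in the next layer, the actions at a state have distinct targets, and every state but $s_1$ is a target. The agent moves to the target with probability $\theta\in(0,1]$. Otherwise it moves according to a distribution that depends only on the layer. Write $s\to s'$ if $s'$ is the target of an action at $s$.

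**Corollary 1.** *On a slippery graph, a positive function $\beta$ is the inverse temperature of some realizable smooth backups if and only if*

$$
\beta(s')\ge\theta\sum_{s\to s'}\beta(s)\qquad\text{for all }s'\ne s_1. \tag{6}
$$

*The same condition is necessary and sufficient for soft Q-learning with temperatures $1/\beta$ to compute $\mathbb P_{\Gamma^\star}$ under some noise, for all $m$.*

At a single temperature, there is thus a sharp threshold at $\theta=1/D$, where $D$ is the largest in-degree. The threshold does not depend on the horizon.

The constraint can also be stated directly in terms of the agent's uncertainty.

**Corollary 2.** *Take a slippery graph with $\theta=1$ and $A=2$, and a noise that realizes smooth backups. Let $w(s)$ be the interquartile range of $Q^\star(s,1)-Q^\star(s,0)$, and let $N(s)$ be the number of paths from $s_1$ to $s$. Then*

$$
w(s)\le 4\log3\cdot\frac{w(s_1)}{N(s)}.
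$$

The reachable part of DeepSea, the hard-exploration benchmark used in [22], is such a graph. Its $2^{L-1}$ paths end in at most $L$ states. For the equivalent properties of Theorem 1 to hold with smooth backups, some final decision must therefore have uncertainty $O(L2^{-L})$ times that of the first.

## 7 Connections

**Thompson sampling.** Thompson sampling normally keeps one posterior sample for a whole episode. Under the beliefs of Theorem 1, it can resample at every step without changing the law of its trajectory. Conversely, if such resampling preserves even the occupancy measure for all $m$, then (a) holds. By Theorem 5, a Gaussian belief with a density never has this property on a controllable MDP with $L\ge2$.

**K-learning.** For a fixed temperature and bonus, K-learning [18] is soft Q-learning on shifted rewards. By Theorem 4, on any stochastic tree it is Thompson sampling under an independent belief centered at the optimistic rewards. On other MDPs the same holds with the signed belief of Theorem 3.

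**VAPOR-lite.** The uncertainty-weighted policy entropy of [22] defines smooth backups, so Theorem 2 decides when it is exact. With two actions and weights $\sigma_0,\sigma_1>0$, the ratio defining $\beta$ equals $1/(\sigma_1\pi_0+\sigma_0\pi_1)$. Exactness thus requires (5) with $\beta(s)=1/\max_a\sigma(s,a)$.

## 8 Conclusion

Bayesian inference of state-action optimality reduces to a Bellman equation precisely when the optimal actions are independent. Each Bellman equation specifies the only belief for which this can happen. Such beliefs exist on every MDP, which gives the classical 'RL as inference' recursion an exact Bayesian meaning. When many controlled paths merge, however, they require the agent to be far more certain about late decisions than about early ones, which is seldom true in problems that call for deep exploration. Appendix A discusses limitations.

# Appendix

## A Limitations

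The dynamics are known, and exactness is required for all mean rewards. The beliefs of Theorem 4 need not keep their form under Bayesian updating, and we claim no regret bound. On general stochastic MDPs the exact criterion is $g_\Phi\ge0$, and the simpler conditions of Theorems 4 and 5 need not coincide. The full VAPOR objective regularizes the occupancy measure and is not, in general, of the form (1).

## B Proofs

We prove Theorem 2 first, since Theorem 1 uses it.

### B.1 Coordinates and Decay

Fix a deterministic policy $f$. Each class $m\in\mathcal R$ has exactly one representative that vanishes on $f$, namely the advantage function $m^f=Q^f-V^f$ of $f$ under the reward $m$. We call $(m^f(x))_{x\notin f}$ the *$f$-coordinates* of $m$. For $x\notin f$, the operator $\partial_x$ is the corresponding partial derivative.

By backward induction, $f$ is optimal at every state if and only if all $f$-coordinates are nonpositive. It is the only such policy if and only if they are all negative.

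Suppose that $f'$ differs from $f$ only at $s$, with $f'(s)=b$. Passing to $f'$-coordinates replaces $m^f(s,\cdot)$ by $m^f(s,\cdot)-m^f(s,b)$ and shifts coordinates in earlier layers by multiples of $m^f(s,b)$. This map has determinant $\pm1$. Hence all these coordinate systems define the same Lebesgue measure on $\mathcal R$, which we use throughout.

Let $V_m^\star,Q_m^\star$ be the optimal values for the reward $m$, and define the Lipschitz function

$$
\Delta_f(m):=\max_s\{V_m^\star(s)-Q_m^\star(s,f(s))\}.
$$

**Lemma 1.** *Fix a norm on $\mathcal R$. There are constants $c,C>0$ such that, for all $m$ and $f$:*

1. *$\max_xm^f(x)\le L\Delta_f(m)$ and $\max_{f'}\Delta_{f'}(m)\ge c\|m\|$.*
2. *$G_f(m)\Delta_f(m)\le C$. For softmax backups, $G_f(m)\le Ce^{-c\Delta_f(m)}$.*

*Proof.* We have $m^f(s,a)\le V_m^\star(s)-V^f(s)\le L\Delta_f(m)$. The function $\max_f\Delta_f$ is continuous and positively homogeneous. It vanishes only when every action is optimal, in which case $m$ is the shaping term of $v=V_m^\star$. This proves part 1.

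Let $b$ bound $|\Phi_s-\max|$ for all $s$. Convexity gives $\Phi_s(0)\ge\Phi_s(q)-\langle\nabla\Phi_s(q),q\rangle$, and hence

$$
\sum_a\partial_a\Phi_s(q)\,\big(\max_{a'}q_{a'}-q_a\big)\le2b. \tag{7}
$$

For the softmax, we also have $\partial_a\Phi_s(q)\le\exp(-(\max_{a'}q_{a'}-q_a)/\tau(s))$. Part 2 follows because $|Q_m-Q_m^\star|\le Lb$ and $G_f(m)\le\pi_m(s,f(s))$ for every $s$. ∎

### B.2 Proof of Theorem 2

**Part 1.** It suffices to treat policies that differ at one state, say $f(s)=a$ and $f'(s)=b$. Freeze all rewards except $m(s,\cdot)$. The common factor $\prod_{u\ne s}\pi_m(u,f(u))$ depends on $m(s,\cdot)$ only through $V_m(s)$. Being continuous, it can be written $K'(V_m(s))$ for a $C^1$ function $K$. Then

$$
G_f=\partial_{s,a}K(V_m(s)),\qquad G_{f'}=\partial_{s,b}K(V_m(s)).
$$

Thus $\partial_{s,b}G_f=\partial_{s,a}G_{f'}$ as distributions on each slice, and hence on $\mathcal R$. Applying the remaining derivatives $\partial_x$, for $x\notin f\cup f'$, proves the claim. Write $g=g_\Phi$ from now on.

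**Part 2.** Put $Y=-Z$. The policy $f$ is uniquely optimal for $m-Y$ exactly when $Y^f>m^f$ in all $d$ coordinates. So $Z$ realizes $\Phi$ if and only if

$$
\mathbb P(Y^f>m^f)=G_f(m)\qquad\text{for all }m,f.
$$

If this holds, differentiating shows that $g$ is the law of $Y$ on $\mathcal R$.

Conversely, suppose that $g\ge0$, so that $g$ is a Radon measure. Let $\varphi\ge0$ be a test function. Integrate $g*\varphi$ over the cube with lowest corner $m$ and side $k$, in $f$-coordinates. By (2), the result is the alternating sum of $G_f*\varphi$ over the corners. By Lemma 1, every term except $(G_f*\varphi)(m)$ tends to zero as $k\to\infty$. By monotone convergence, and since $\varphi$ is arbitrary,

$$
g(\{y:y^f>m^f\})=G_f(m) \tag{8}
$$

for almost every $m$. The left side is monotone and the right side is continuous. So (8) holds for every $m$, and also for closed orthants.

As $f$ varies, the open orthants are disjoint and the closed ones cover $\mathcal R$. Since $\sum_fG_f=1$, the measure $g$ has mass one. By (8), any $Z$ with $-Z\sim g$ modulo shaping realizes $\Phi$.

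**Part 3.** Let $\nu$ be the law of $Y$ on $\mathcal R$, and let $H_f(m)=\mathbb P(Y^f>m^f)$. By Fubini's theorem, ties have probability zero for almost every $m$. The hypothesis therefore gives

$$
\sum_{f:\,f(s_1)=a}(H_f-G_f)=0\qquad\text{almost everywhere.}
$$

Apply $(-1)^d\prod_{x\in\mathcal X}\partial_x$. By part 1, the term indexed by $f$ becomes $\prod_s\partial_{s,f(s)}(\nu-g)$. Summing over $f$ yields

$$
\partial_{s_1,a}\prod_{s\ne s_1}\Big(\sum_b\partial_{s,b}\Big)(\nu-g)=0. \tag{9}
$$

Each factor is a derivative along a nonzero vector of $\mathcal R$, because that vector pairs nontrivially with some difference of occupancy measures. This uses $A\ge2$ for the first factor and Assumption 1 for the others.

Let $\varphi$ be any test function. Then $\nu*\varphi$ vanishes at infinity. So does $g*\varphi=\pm\,G_f*\prod_{x\notin f}\partial_x\varphi$: at each $m$ choose $f$ to maximize $\Delta_f(m)$, and apply Lemma 1. Consequently, $(\nu-g)*\varphi$ and all its derivatives vanish at infinity.

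A function that vanishes at infinity and is constant along a nonzero direction is zero. Removing the factors in (9) one at a time gives $(\nu-g)*\varphi=0$. Hence $\nu=g$, and part 2 applies. ∎

### B.3 Proof of Theorem 1

Write $\bar V_m=\mathbb E_mV^\star$, $\bar Q_m=\mathbb E_mQ^\star$ and $p_m(s,a)=\mathbb P_m(\pi^\star(s)=a)$. By Assumption 2 and dominated convergence, the convex function $m\mapsto\bar V_m(s)$ is differentiable, hence $C^1$, with gradient $\mathbb E_m\lambda_s^{\pi^\star}$. In particular,

$$
\partial_{s,a}\bar V_m(s)=p_m(s,a),\qquad\nabla\bar V_m(s_1)=\mathbb P_{\Gamma^\star}.
$$

The two assumptions also give $\mathbb P_m(\Gamma^\star(s))>0$ for every $s$.

Let $\zeta_s$ be the centered vector $Q^\star(s,\cdot)$ under the reward $Z$, and set $\Psi_s(q)=\mathbb E\max_a(q_a+\zeta_{s,a})$. Whenever $m$ vanishes on the layers after $s$, we have $\bar V_m(s)=\Psi_s(\bar Q_m(s,\cdot))$. In particular $\Psi_s$ is $C^1$, and so it is a backup.

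**(b) ⇒ (c).** The preceding remark forces $\Phi_s=\Psi_s$. Thus $\bar V_m$ solves (1), and differentiating at $s_1$ gives (c).

**(c) ⇒ (d).** This is part 3 of Theorem 2.

**(d) ⇒ (a).** The event $\Gamma^\star(s)$ depends only on the optimal actions in earlier layers and on independent transition randomness.

**(a) ⇒ (b).** Condition (a) says that $\nabla\bar V_m(s_1)=\lambda^{p_m}$. We prove (b) with $\Phi=\Psi$ by backward induction. Assume it for all layers after $l$. The chain rule then gives $\nabla\bar V_m(s')=\lambda_{s'}^{p_m}$ for $s'\in\mathcal S_{l+1}$.

For $t\in[0,1]$, let $m_t$ equal $m$ before layer $l$ and $tm$ after it. On layer $l$, set

$$
m_t(x)=\bar Q_m(x)-\sum_{s'}P(s'\mid x)\bar V_{tm}(s').
$$

Then $m_1=m$, and $\bar Q_{m_t}$ does not depend on $t$ on layer $l$.

Let $\mu_t$ be the state distribution of the policy $p_{m_t}$ in layer $l+1$. Consider $\frac d{dt}\bar V_{m_t}(s_1)=\langle\lambda^{p_{m_t}},\dot m_t\rangle$. The layers after $l$ contribute

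$$
\sum_{s'}\mu_t(s')\big\langle\lambda_{s'}^{p_{m_t}},m\big\rangle=\sum_{s'}\mu_t(s')\frac d{dt}\bar V_{tm}(s'),
$$

and layer $l$ contributes the opposite amount. Hence $\bar V_m(s_1)=\bar V_{m_0}(s_1)$.

Differentiate this identity in $m(s,a)$, for $s\in\mathcal S_l$. We get $\mathbb P_m(\Gamma^\star(s,a))=\mathbb P_{m_0}(\Gamma^\star(s,a))$, and so $p_m(s,\cdot)=p_{m_0}(s,\cdot)$ by (a). Therefore $\bar V_m(s)-\bar V_{m_0}(s)$ does not depend on $m(s,\cdot)$. As $m(s,a)\to\infty$, both terms equal $\bar Q_m(s,a)+o(1)$, so the difference is zero. We conclude that

$$
\bar V_m(s)=\bar V_{m_0}(s)=\Psi_s(\bar Q_m(s,\cdot)).\qquad∎
$$

### B.4 Proof of Theorem 3

For the softmax, $\tau(s)\log\pi_m(s,a)=Q_m(s,a)-V_m(s)$. The derivatives of $Q_m$ and $V_m$ are occupancy probabilities, so $\partial_x\log\pi_m(s,a)$ is a polynomial in $\pi_m$. By (2), $g$ is thus $G_f$ times a polynomial in $\pi_m$, for every $f$. Lemma 1 then gives

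$$
|g(m)|\le C\min_fG_f(m)\le C'e^{-c'\|m\|}.
$$

The derivation of (8) now applies with dominated convergence in place of monotone convergence. This proves (3), and summing over $f$ gives total mass one.

Fix $f$. For $\xi\in T$ we have $\langle\xi,m\rangle=\sum_{x\notin f}\xi(x)m^f(x)$, and the entries $\xi(x)$, $x\notin f$, are free coordinates on $T$. Take them small and positive. By (8) and Fubini's theorem,

$$
\int e^{\langle\xi,y\rangle}g(y)\,dy=\prod_{x\notin f}\xi(x)\int e^{\langle\xi,m\rangle}G_f(m)\,dm. \tag{10}
$$

The map $m\mapsto p=\pi_m$ is a bijection from $\mathcal R$ onto the policies with positive entries, with inverse $p\mapsto\tau\log p$. The map from $f$-coordinates to the differences

$$
Q_m(s,a)-Q_m(s,f(s))=\tau(s)\log\frac{p(s,a)}{p(s,f(s))}
$$

is triangular with unit diagonal. Therefore

$$
dm=\prod_s\frac{\tau(s)^{A-1}\,dp(s,\cdot)}{\prod_ap(s,a)},\qquad e^{\langle\xi,m\rangle}=\prod_{s,a}p(s,a)^{\tau(s)\xi(s,a)}.
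$$

The last integral in (10) is then a product of Dirichlet integrals, equal to

$$
\prod_s\tau(s)^{A-1}\,\frac{\Gamma(1+\tau(s)\xi(s,f(s)))\prod_{a\ne f(s)}\Gamma(\tau(s)\xi(s,a))}{\Gamma(1+\tau(s)\xi(s))}.
$$

Using $u\Gamma(u)=\Gamma(1+u)$ gives (4) on an open set. Both sides are analytic near the origin, so they agree there. ∎

### B.5 Proof of Theorem 4

We need one identity for splitting and one for merging. The first is known: see [2, 6] for a single weight and [12] for several. The underlying one-step fact, that the value of a Gumbel maximum is independent of the maximizer, is studied in general in [5].

**Lemma 2.** *Let $c_1,\dots,c_k\ge0$ with $\sum_ic_i\le1$.*

1. *$\Gamma(1+u)/\prod_i\Gamma(1+c_iu)$ is the MGF of a random variable, for $u>-1$.*
2. *$\prod_i\Gamma(1+u_i)/\Gamma(1+\sum_ic_iu_i)$ is the MGF of a random vector, for all $u_i>-1$.*

*Proof.* Zero weights can be discarded, since $\Gamma(1+u)$ is an MGF. For $0<c\le1$ and $u>-1$, the classical integral for $\log\Gamma$ reads

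$$
\log\Gamma(1+cu)=-\gamma cu+\int_0^\infty\frac{e^{-ut}-1+ut}{t\,(e^{t/c}-1)}\,dt,
$$

where $\gamma$ is Euler's constant. By convexity, $e^{t/c}-1\ge(e^t-1)/c$. Hence $\sum_i(e^{t/c_i}-1)^{-1}\le(e^t-1)^{-1}$. The logarithm of the first ratio thus has Lévy–Khintchine form with a nonnegative Lévy density, which proves part 1.

For part 2, add an index with $u_0=0$ if needed, so that $\sum_ic_i=1$. By part 1, $R_i(u)=\Gamma(1+u)/\Gamma(1+c_iu)$ is an MGF. So is its exponential tilt

$$
\frac{R_i(1+u_i)}{R_i(1)}=\frac{\Gamma(1+u_i)\,\Gamma(c_i)}{\Gamma(c_i+c_iu_i)}.
$$

If $D$ is a Dirichlet vector with parameters $(c_i)$, then $(c_i\log D_i)_i$ has MGF

$$
\frac1{\Gamma(1+\sum_ic_iu_i)}\prod_i\frac{\Gamma(c_i+c_iu_i)}{\Gamma(c_i)}.
$$

The product of these MGFs is the required function. ∎

*Proof of Theorem 4.* Every $\xi\in T$ sums to zero over each layer, so $\xi(s')=\sum_x\widetilde P(s'\mid x)\xi(x)$. Put $u_x=\tau(s)\xi(x)$ for $x=(s,a)$. Then $M=\prod_{l=1}^LM_l$, where

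$$
M_l(u)=\frac{\prod_{x\in\mathcal X_l}\Gamma(1+u_x)}{\prod_{s'\in\mathcal S_{l+1}}\Gamma\big(1+\sum_xB_l(x,s')^2u_x\big)}.
$$

The denominator of $M_L$ is empty, so $M_L$ is an MGF.

Fix $l<L$ and write $B=B_l$. Apply the Perron–Frobenius theorem to each irreducible block of the symmetric matrix with off-diagonal blocks $B$ and $B^\top$. Since $\|B\|\le1$, this gives positive vectors $\alpha,\alpha'$ with $B\alpha'\le\alpha$ and $B^\top\alpha\le\alpha'$. Set

$$
b_{xs'}=B(x,s')\frac{\alpha'_{s'}}{\alpha_x},\qquad c_{xs'}=B(x,s')\frac{\alpha_x}{\alpha'_{s'}}.
$$

Then $\sum_{s'}b_{xs'}\le1$, $\sum_xc_{xs'}\le1$ and $b_{xs'}c_{xs'}=B(x,s')^2$. Consequently

$$
M_l(u)=\prod_x\frac{\Gamma(1+u_x)}{\prod_{s'}\Gamma(1+b_{xs'}u_x)}\ \prod_{s'}\frac{\prod_x\Gamma(1+b_{xs'}u_x)}{\Gamma\big(1+\sum_xc_{xs'}b_{xs'}u_x\big)}.
$$

By Lemma 2, every factor is an MGF on $\mathbb R^{\mathcal X_l}$ near the origin. If each column of $B$ has at most one nonzero entry, each factor involves at most one $u_x$, so the coordinates are independent.

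Let $W$ have MGF $\prod_lM_l$, and put $Y(s,a)=\tau(s)W_{s,a}$. The class of $Y$ in $\mathcal R$ has the Laplace transform (4) near the origin, so its law is $g$. The gradient of $M$ on $T$ vanishes at the origin, so $\mathbb EY$ is a shaping term. By Theorem 2, the centered noise $Z=\mathbb EY-Y$ realizes the softmax backups.

Independence of the optimal actions gives $\mathbb E_m\lambda_s^{\pi^\star}=\lambda_s^{\pi_m}$ for every $s$. Hence $\mathbb P_{\Gamma^\star}=\lambda^{\pi_m}$, and $\mathbb E_mV^\star(s)-V_m(s)$ is constant in $m$. Take $m=0$ on some policy $f$ and let $m\to-\infty$ elsewhere. Both terms tend to zero, so the constant is zero. ∎

### B.6 Proof of Theorem 5

Raising $m(s,b)$ cannot make another action at $s$ more likely to be optimal. So $\partial_a\partial_b\Phi_s\le0$ for $a\ne b$, and $\beta\ge0$.

**A differential inequality.** Fix $s'\in\mathcal S_{l+1}$ and a set $U\subseteq\mathcal S_l$ of states $u$ with $\delta(u,s')>0$. For $u\in U$, let $v_u=P(s'\mid u,\cdot)\in\mathbb R^A$. Let the action $a_u$ maximize $v_u$ and let $f(u)$ minimize it. Define

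$$
h_u=-\partial_{a_u}\partial_{f(u)}\Phi_u\ge0.
$$

Choose actions $a\ne b$, set $f(s')=a$, and complete $f$ arbitrarily.

The event that $\pi^\star=f$ on $U$ and on all layers after $l$ is an orthant event in the $f$-coordinates at those states. Its probability is therefore a joint survival function. By independence, it equals

$$
C\,\pi_m(s',a)\prod_{u\in U}\pi_m(u,f(u)),
$$

where $C>0$ does not depend on the rewards at $s'$ or in $U$.

Applying $(-\partial_{s',b})\prod_{u\in U}(-\partial_{u,a_u})$ to a survival function gives a nonnegative result. We have $\partial_{s',b}Q_m(u,\cdot)=\pi_m(s',b)\,v_u$, and the vectors $Q_m(s',\cdot)$ and $q_u=Q_m(u,\cdot)$ can be chosen freely. Divide by $C\pi_m(s',a)\pi_m(s',b)$ and take the infimum over $Q_m(s',\cdot)$, $a$ and $b$. This gives, for all $(q_u)$,

$$
\beta(s')\prod_{u\in U}h_u(q_u)\ \ge\ \frac d{dt}\Big|_{t=0}\prod_{u\in U}h_u(q_u+tv_u). \tag{11}
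$$

**Proof of (5).** Take $U=\{u:\beta(u)\delta(u,s')>0\}$. Each $h_u$ is then positive, and (11) gives $\beta(s')\ge\sum_{u}\kappa_u$, where $\kappa_u=\sup_q\langle v_u,\nabla\log h_u(q)\rangle$. In particular each $\kappa_u$ is finite. It remains to show that $\kappa_u\ge\beta(u)\delta(u,s')$.

Fix $u$, and abbreviate $v=v_u$, $\delta=\delta(u,s')$ and $\kappa=\kappa_u$. Along a line $q+tv$, let $h(t)$ and $p(t)$ be the values of $h_u$ and $\partial_{a_u}\Phi_u$. The rows of the Hessian of $\Phi_u$ sum to zero, so

$$
p'(t)=\sum_{j\ne a_u}\big(-\partial_j\partial_{a_u}\Phi_u\big)\,(v_{a_u}-v_j). \tag{12}
$$

All terms are nonnegative. Keeping only $j=f(u)$ gives $p'\ge\delta h$. Since $h'\le\kappa h$, we have $h(t)\ge h(0)e^{\kappa t}$ for $t\le0$. Thus, for some $c>0$,

$$
p(t)\ge\delta\int_{t-1}^th\ \ge\ ce^{\kappa t}\qquad(t\le0). \tag{13}
$$

On the other hand, (12) and the definition of $\beta(u)$ give

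$$
\frac{p'(t)}{p(t)}\ge\beta(u)\sum_j\partial_j\Phi_u(q+tv)\,(v_{a_u}-v_j).
$$

As $t\to-\infty$, (7) shows that the gradient concentrates on the minimizers of $v$, so the right side tends to $\beta(u)\delta$. Hence $p(t)\le e^{-(\beta(u)\delta-o(1))|t|}$. Comparing with (13) yields $\kappa\ge\beta(u)\delta$.

**Tails.** By Assumption 1, any $s'\in\mathcal S_2$ has $\delta=\delta(s_1,s')>0$. With $U=\{s_1\}$, inequality (11) reads $h'\le\beta(s')h$. The function $h_{s_1}$ is not identically zero, because $\partial_{f(s_1)}\Phi_{s_1}$ is positive and tends to zero as $q_{a_{s_1}}\to\infty$. Choose the line so that $h(0)>0$. Then (13) holds with $\kappa=\beta(s')$.

Here $p(t)$ is the probability that $a_{s_1}$ is optimal after $m(s_1,\cdot)$ is shifted by $tv$. For $t\le0$, this event requires $2L\|Z\|_\infty\ge\delta|t|-O(1)$. The tail bound follows. ∎

### B.7 Proofs of Corollaries 1 and 2

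On a slippery graph, $\delta(s,s')=\theta\,\mathbf 1\{s\to s'\}$, so Theorem 5 shows that (6) is necessary.

Conversely, $\widetilde P(s'\mid x)$ equals $\theta$ if $s'$ is the target of $x$, and zero otherwise. With $\tau=1/\beta$, the matrix $B_l^\top B_l$ is therefore diagonal, with entries $\theta\sum_{s\to s'}\beta(s)/\beta(s')$. Under (6), Theorem 4 realizes the softmax backups.

Every state is reachable, and changing the action at a state $s\to s'$ changes the probability of visiting $s'$ under any policy that reaches $s$. So Assumption 1 holds. By part 3 of Theorem 2, any noise for which soft Q-learning computes $\mathbb P_{\Gamma^\star}$ realizes the softmax backups. This proves Corollary 1.

For Corollary 2, write $F_s(q_1-q_0)=\partial_1\Phi_s(q)$. Shifting $m(s,1)$ shows that $F_s$ is a translate of the distribution function of $Q^\star(s,0)-Q^\star(s,1)$. Hence $F_s$ rises from $1/4$ to $3/4$ over an interval of length $w(s)$. By the definition of $\beta$, the function $\log\frac{F_s}{1-F_s}$ has slope at least $\beta(s)$. Therefore

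$$
\beta(s)\,w(s)\le2\log3.
$$

For $s'\in\mathcal S_2$, inequality (11) with $U=\{s_1\}$ gives $\pm F_{s_1}''\le\beta(s')F_{s_1}'$, where the sign depends on which action leads to $s'$. Integrate from the corresponding end of the real line, along a sequence on which $F_{s_1}'\to0$. This gives $F_{s_1}'\le\beta(s')$, and so $\beta(s')\ge1/(2w(s_1))$.

Iterating (5) yields $\beta(s)\ge N(s)/(2w(s_1))$ for all $s\ne s_1$. Combining the two bounds proves the claim, which is trivial at $s_1$. ∎
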